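# Spectral Concentration on Dense and Sparse Graphs Beyond the Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectra of graphs drawn from the dense-sparse graph model of Ruiz, Huang and Villar. Standard concentration bounds compare the adjacency matrix with its mean, and become vacuous once the square root of the maximum degree reaches the size of the signal. We show that all eigenvalues concentrate instead around those of an explicit deterministic matrix of twice the size. The error is governed by an average neighbor degree, which can be arbitrarily smaller than the maximum degree. Isolated eigenvalues and their eigenvectors obey finer bounds. No assumption on rank, smoothness or tails is needed. For degree-corrected block kernels we deduce the exact sparsity threshold for spectral convergence, the limiting eigenvalues and eigenvector overlaps at the threshold, and the number of eigenvectors needed past it. A one-layer graph neural network recovers the community eigenfunction in all of these regimes.

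## 1. Introduction

Spectral embeddings (SEs) and graph neural networks (GNNs) are two standard tools for finding communities in a network. To compare them across sparsity levels, Ruiz, Huang and Villar [1] introduced the dense-sparse graph model (DSGM), which samples a kernel on $\mathbb R^2$ along a grid of spacing $\gamma$. Their main theorem [1, Thm. 1] bounds the distance between the eigenpairs of the graph and those of the kernel by a quantity that grows with $\gamma$. This suggests that SEs deteriorate on sparse graphs. However, an upper bound cannot show that they do, nor describe the spectrum once it has left that of the kernel.

In this paper, we describe the spectrum on both sides of this transition. Let $P$ be the expected adjacency matrix and $D$ the diagonal matrix of expected degrees. We prove that the graph eigenvalues follow, one by one, those of

$$H=\begin{pmatrix}P&D^{1/2}\\ D^{1/2}&0\end{pmatrix},\tag{1}$$

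and that $H$ also determines the eigenvectors of isolated eigenvalues (Thm. 1). The result holds for every graph with independent edges, and remains informative when the noise has larger norm than $P$.

When the noise is small, we obtain a version of [1, Thm. 1] with the exact leading term of the eigenvector error (Cor. 1). For block kernels, we find a necessary and sufficient condition for spectral convergence and compute the limits when it fails (Thm. 2). We then show that a simple GNN is unaffected by this transition (Thm. 3). Examples are given in Sec. 4.

**Related work.** Norm bounds [2, 3] and Weyl's inequality give eigenvalue errors of order $\sqrt{d_{\max}}+\sqrt{\log N}$, where $d_{\max}$ is the largest expected degree. For low-rank means, Liu, Wang and Wang [4] prove finer bounds and identify a bias caused by unequal row variances. They require eigenvalues at least nine times the square root of the largest row variance. Free probability [5, 6, 7] locates the spectrum as a set, through an infinite-dimensional operator. It is more precise than our uniform bound on homogeneous graphs, but its errors grow as a power of $d_{\max}$.

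For rank-one models, Chung, Lu and Vu [8] find the top eigenvalue when one of $\|P\|$ and $\sqrt{d_{\max}}$ exceeds the other by logarithmic factors. Buc-d'Alché and Knowles [9] give a sharp analysis of hub eigenvectors in such models when the average neighbor degree is at most polylogarithmic. Hub eigenvalues are also computed in [10], and [11] shows that they can defeat adjacency embeddings. To our knowledge, Thm. 1 is the first to match all eigenvalues, for arbitrary $P$, with an error set by neighbor degrees. In particular, it covers the range where signal and hubs interact.

Several ingredients have precedents. Edges are oriented by degree in [9]. The quadratic eigenvalue problem behind (1) resembles the Bethe Hessian [12], with the opposite sign on $D$. Part 2 of Thm. 1 uses the usual first-order eigenvector approximation [13] and a Kato–Temple argument [14]. The main new step is the congruence constructed in Sec. 6.1.

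## 2. Preliminary Definitions

We consider simple undirected graphs on $N$ nodes with adjacency matrix $A$. The entries $A_{ij}\sim\mathrm{Ber}(P_{ij})$, $i<j$, are independent, and $P$ is symmetric with zero diagonal. Put

$$E=A-P,\qquad d_i=\sum_jP_{ij},\qquad s_{ij}=P_{ij}(1-P_{ij}),\qquad s_i=\sum_js_{ij},$$

and let $D=\mathrm{diag}(d_i)$, $S=\mathrm{diag}(s_i)$ and $m=\sum_id_i$.

For a compact self-adjoint operator $T$ and $k\ge1$, let $\lambda_k(T)$ be the $k$th largest positive eigenvalue, or $0$ if there are fewer than $k$. Set $\lambda_{-k}(T)=-\lambda_k(-T)$. The symbol $\|\cdot\|$ denotes the Euclidean or $L^2$ norm for vectors and functions, and the operator norm for operators. The letter $C$ denotes absolute constants.

### 2.1. Neighbor Degrees

**Definition 1 (Neighbor degree parameter).** The neighbor degree parameter of $P$ is

$$\kappa=\max\Big\{1,\ \max_{i:\,d_i>0}\frac1{d_i}\sum_jP_{ij}d_j,\ \max_i\sum_jP_{ij}^2\Big\}.$$

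The middle term averages the expected degrees of the neighbors of node $i$. Since $Pd\le\kappa d$ entrywise, the Schur test gives the first inequality in

$$\|P\|\le\kappa\le\max(1,d_{\max}).\tag{2}$$

The second is immediate. There is a large gap in it when hubs connect mostly to nodes of small degree.

### 2.2. Spectral Embeddings and Graph Neural Networks

The order-$K$ SE consists of $K$ orthonormal eigenvectors of $A$ with eigenvalues of largest modulus. We write $\Pi_K$ for the orthogonal projection onto their span. The best approximation of a target $\varphi$ by a linear readout of the SE is $\Pi_K\varphi$.

A single-feature GNN layer maps a signal $x$ to $\sigma(\sum_kh_kA^kx)$, where $\sigma$ acts entrywise. We only need the layer $\sigma(Ax)$.

## 3. Main Results

We first recall the graph model. We then state the concentration theorem, and use it to compare SEs with GNNs.

### 3.1. The Dense-Sparse Graph Model

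**Definition 2 (DSGM [1]).** Let $W:\mathbb R^2\to[0,1]$ be symmetric and square integrable, and let $\gamma>0$. The DSGM has

$$P_{ij}=W(u_i,u_j)\quad(i\ne j),\qquad u_i=\big(i-\lfloor N/2\rfloor-\tfrac12\big)\gamma.$$

Let $I_i$ be the interval of length $\gamma$ centered at $u_i$. We identify $x\in\mathbb R^N$ isometrically with $\gamma^{-1/2}\sum_ix_i\mathbf 1_{I_i}\in L^2(\mathbb R)$, and kernels with their integral operators. The induced kernel $W_N$, equal to $A_{ij}$ on $I_i\times I_j$ and to zero elsewhere, is then the operator $\gamma A$. Thus $\lambda_k(W_N)=\gamma\lambda_k(A)$, and the unit eigenfunction $\varphi_k(W_N)$ is the unit eigenvector $v_k$ of $A$.

The deterministic discretization error is the operator norm $\varepsilon=\|\gamma P-W\|$. If $\ell$ is the step function recording the Lipschitz constant of $W$ on each cell $I_i\times I_j$, then

$$\varepsilon\le\gamma+\gamma\|\ell\|_{L^2}+\big\|W\mathbf 1_{\mathbb R^2\setminus(\cup_iI_i)^2}\big\|_{L^2}.\tag{3}$$

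The first term accounts for the zero diagonal of $P$.

**Definition 3 (Degree-corrected block kernel [1]).** Let $W(u,v)=p\,\theta(u)\theta(v)$ for $uv\ge0$ and $W(u,v)=q\,\theta(u)\theta(v)$ otherwise. We assume $0<q<p\le1$, and that $\theta\in L^2$ is even, Lipschitz and strictly decreasing on $[0,\infty)$, with $\theta(0)=1$. The label of node $i$ is $y_i=\operatorname{sign}u_i$.

With $a_1=(p+q)/2$ and $a_2=(p-q)/2$, this kernel has eigenvalues $\lambda_k(W)=a_k\|\theta\|^2$ for $k=1,2$. The eigenfunctions are $\varphi_1=\theta/\|\theta\|$ and $\varphi_2=\operatorname{sign}(\cdot)\,\theta/\|\theta\|$. The second one carries the communities.

### 3.2. Concentration of the Spectrum

**Theorem 1 (Eigenvalue and eigenvector concentration around $H$).** There are absolute constants $C_*,C\ge1$ such that the following holds for every $N$, every $P$ and every $\chi\in(0,1)$. Let

$$\rho=\sqrt\kappa+\log^{3/2}(e+m)+\sqrt{\log(1/\chi)}.$$

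1. With probability at least $1-\chi$,
$$\sup_{k\ne0}|\lambda_k(A)-\lambda_k(H)|\le C_*\rho.\tag{4}$$

2. Fix $k$ and let $\mu=\lambda_k(H)$. Assume that $\delta=\min_{l\ne k}|\lambda_l(H)-\mu|\ge3C_*\rho$, and let $(x,w)\in\mathbb R^N\times\mathbb R^N$ be a unit eigenvector of $H$ for $\mu$. With probability at least $1-2\chi$, for a suitable sign of $v_k$,
$$|\lambda_k(A)-\mu|\le\frac C\chi\Big(1+\frac\kappa\delta\Big),\qquad
\Big\|v_k-x-\frac{Ex}\mu\Big\|\le\frac C\chi\,\frac{1+\sqrt\kappa\,\|w\|}\delta,\tag{5}$$
and $\big|\|Ex\|-\|S^{1/2}x\|\big|\le C/\chi$.

*Proof.* See Secs. 6.1 and 6.2.

Neither $N$ nor $d_{\max}$ enters these bounds, except through $\log(e+m)$. The gap $\delta$ is deterministic. Since $\|H-P\oplus0\|=\sqrt{d_{\max}}$, (2) and (4) recover the classical error $O(\sqrt{d_{\max}})$ for fixed $\chi$ whenever $d_{\max}\ge\log^3(e+m)$. The gain in (4) occurs when $\kappa\ll d_{\max}$.

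For the kernels of Def. 3, we show in Sec. 6.4 that $\kappa=O(1/\gamma)$ uniformly in $N$, whereas $d_{\max}$ is unbounded in $N$ if $\theta\notin L^1$. As long as $\log^3m=O(1/\gamma)$, every eigenvalue of $W_N$ is therefore located to within $O_{\mathbb P}(\sqrt\gamma)$. Those with a gap of constant order are located to within $O_{\mathbb P}(\gamma)$. Neither order can be improved in general (Sec. 4.1).

When the off-diagonal blocks of $\gamma H$ are small, we can compare the graph directly with the kernel.

**Corollary 1 (Concentration around the kernel).** Fix $W$ and a simple eigenvalue $\lambda_k(W)\neq0$. Let $\nu=\gamma^2\max(1,d_{\max})$ and $V=\gamma^2\sum_is_i\mathbf 1_{I_i}$. Along any sequence of DSGMs for which $\varepsilon$, $\nu$ and $\gamma\log^{3/2}(e+m)$ tend to zero, and for suitable signs,

$$\lambda_k(W_N)=\lambda_k(W)+O_{\mathbb P}(\varepsilon+\gamma+\nu),$$

$$\|\varphi_k(W_N)-\varphi_k(W)\|=\frac{\|V^{1/2}\varphi_k(W)\|}{|\lambda_k(W)|}+O_{\mathbb P}(\varepsilon+\gamma+\nu).$$

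*Proof.* See Sec. 6.3.

The second relation is an equality, so it also bounds the error from below. Note that the sampling error scales with $\gamma$. The term $\beta(\chi,N)/N$ in [1, Thm. 1] comes from the normalization on $[0,1]$ and needs rescaling on the real line. Indeed, for compactly supported $W$ and fixed $\gamma$, increasing $N$ eventually adds only isolated nodes and leaves the error unchanged.

### 3.3. The Sparsity Threshold for Spectral Embeddings

For a block kernel, the relevant measure of sparsity turns out to be

$$\tau_N=a_1\gamma^2\sum_{i=1}^N\theta(u_i).$$

**Theorem 2 (Sparsity threshold).** Let $W$ be as in Def. 3. Let $N$ be even, $\gamma\to0$, $N\gamma\to\infty$ and $\tau_N\to\tau\in[0,\infty]$. The following limits hold in probability.

1. Suppose $\tau<\infty$. For $k=1,2$, the equation
$$a_k\int_{\mathbb R}\frac{z\,\theta(u)^2}{z^2-\tau\theta(u)}\,du=1\tag{6}$$
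has a unique root $z_k>\sqrt\tau$. With $f_k=\theta/(z_k^2-\tau\theta)$,
$$\lambda_k(W_N)\to z_k,\qquad
\langle\varphi_k(W_N),\varphi_k\rangle^2\to\frac{\langle\theta,f_k\rangle^2}{\|\theta\|^2\int(1+\tau\theta/z_k^2)f_k^2}.\tag{7}$$
For every other fixed $k\ne0$, $\lambda_k(W_N)\to\operatorname{sign}(k)\sqrt\tau$.

2. Suppose $\tau=\infty$. Then $\lambda_k(W_N)/\sqrt{\tau_N}\to\operatorname{sign}(k)$ for every fixed $k\neq0$. If $K\gamma\to4b$ with $b\in[0,\infty)$, then
$$\|\Pi_K\varphi_2\|^2\to\frac1{\|\theta\|^2}\int_{-b}^b\theta(u)^2\,du.\tag{8}$$

In particular, each of the two leading eigenvalues and eigenfunctions converges to its counterpart for $W$ if and only if $\tau=0$.

*Proof.* See Sec. 6.4.

Formula (8) quantifies the suggestion in [1] that sparsity spreads community information over the spectrum. Past the threshold, an SE of order $o(1/\gamma)$ is asymptotically orthogonal to $\varphi_2$.

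### 3.4. Graph Neural Networks Across the Threshold

Consider the soft-thresholding nonlinearity [15]

$$\sigma(z)=\mathrm{ReLU}(z-1)-\mathrm{ReLU}(-z-1).$$

**Theorem 3 (Consistency of a one-layer GNN).** In the setting of Thm. 2, fix $c>0$ and let the input be the masked labels $x_i=y_i\mathbf 1(|u_i|\le c)$. For every $\tau\in[0,\infty]$, the output $\hat y=\sigma(Ax)$ satisfies

$$\big\|\hat y/\|\hat y\|-\varphi_2\big\|\to0\quad\text{in probability.}$$

*Proof.* See Sec. 6.5.

This GNN sees a vanishing fraction of the labels. When $\tau=\infty$, no linear readout of an SE of order $O(1/\gamma)$ achieves the same, even if it is fitted with full knowledge of $\varphi_2$. The separation concerns $L^2$ approximation of $\varphi_2$. We make no claim about nonlinear readouts or misclassification rates.

## 4. Examples

### 4.1. Integrable Kernels

For $W=\frac12\mathbf 1_{[-1,1]^2}$ and $N\gamma\ge2$, the graph is $G(n,\frac12)$ plus isolated nodes, with $n\sim2/\gamma$ and $\kappa\sim n/2$. Here $\lambda_2(H)\sim\sqrt{n/2}$, while $\lambda_2(A)\sim\sqrt n$ and $\lambda_1(A)$ has Gaussian fluctuations of order one [16]. Hence the term $\sqrt\kappa$ in (4) and the constant term in the eigenvalue bound (5) are necessary. We do not claim that the power of the logarithm in $\rho$ is optimal.

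The synthetic experiments of [1] use $\theta(u)=(1+|u|)^{-2}$. Then $\nu=O(\gamma)$, and (3) gives $\varepsilon=O(\gamma+(N\gamma)^{-3/2})$. If $\gamma\to0$ and $N\ge\gamma^{-5/3}$ is even, Cor. 1 gives eigenvalue errors $O_{\mathbb P}(\gamma)$ and, for $k=1,2$,

$$\frac{\|\varphi_k(W_N)-\varphi_k\|^2}{\gamma}\to\frac1{\lambda_k(W)^2}\iint W(u,v)\big(1-W(u,v)\big)\varphi_k(u)^2\,du\,dv$$

in probability. The eigenvector error is thus of exact order $\sqrt\gamma$.

### 4.2. Heavy-Tailed Kernels

For $\theta(u)=(1+|u|)^{-\alpha}$ with $\frac12<\alpha<1$, we have $\tau_N\asymp\gamma^{2-\alpha}N^{1-\alpha}$. The threshold is therefore

$$\gamma\asymp N^{-(1-\alpha)/(2-\alpha)}.$$

There, the Weyl bound on the eigenvalues of $W_N$ is of order one, while Thm. 1 locates all of them to within $O_{\mathbb P}(\sqrt\gamma)$ and the first two to within $O_{\mathbb P}(\gamma)$. The smallest expected degree at the threshold has order $N^{(2-3\alpha)/(2-\alpha)}$. For $\alpha<2/3$, spectral convergence thus fails although all degrees grow polynomially.

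## 6. Appendix

For a random scalar, vector or matrix $Y$, write $\|Y\|_{(r)}=(\mathbb E\|Y\|^r)^{1/r}$.

### 6.1. Proof of Theorem 1, Part 1

We use two published inequalities, stated as Propositions 1 and 2.

**Proposition 1 ([5, (1.11) and Rem. 2.6]).** Let $\Gamma=\sum_eg_eM_e$, where the $g_e$ are independent standard Gaussians and the $M_e$ are real matrices with at most $n$ rows and columns. Let

$$\sigma_\Gamma^2=\max\big(\|\mathbb E\Gamma\Gamma^\top\|,\|\mathbb E\Gamma^\top\Gamma\|\big),\qquad v_\Gamma^2=\sup_{\|U\|_F\le1}\sum_e(\operatorname{tr}M_e^\top U)^2.$$

Then $\mathbb E\|\Gamma\|\le C\big(\sigma_\Gamma+v_\Gamma\log^{3/2}(2+2n)\big)$.

**Proposition 2 (Rosenthal inequality [17, Thm. 4.1]).** For independent centered real random variables $\xi_e$ and $r\ge2$,

$$\Big\|\sum_e\xi_e\Big\|_{(r)}\le C\sqrt r\Big(\sum_e\mathbb E\xi_e^2\Big)^{1/2}+Cr\Big(\sum_e\mathbb E|\xi_e|^r\Big)^{1/r}.$$

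Set $r=\rho^2$, so that $r\ge4$, $e^r\ge1+m$ and $e^{-r}\le\chi$. Relabel the nodes so that $d_1\ge\dots\ge d_N$, and write

$$E=X+X^\top,\qquad X_{ji}=E_{ji}\mathbf 1(j>i).$$

The entries of $X$ are independent. Its columns may be heavy, but its rows are light. Indeed, $d_j\sum_{i<j}P_{ij}\le\sum_iP_{ij}d_i\le\kappa d_j$, and so

$$\sum_{i<j}P_{ij}\le\kappa\quad\text{for every }j.\tag{9}$$

We will also use the identity $E_{ij}^2=s_{ij}+(1-2P_{ij})E_{ij}$.

**Lemma 1.** Let $Z_{ji}=c_{ji}X_{ji}$, where the $c_{ji}$, $j>i$, are deterministic and $|c_{ji}|\le1$.

(a) If $L\ge\rho$ and $\max_i\sum_{j>i}c_{ji}^2P_{ij}\le L^2$, then $\big\|\max_i|\sum_jZ_{ji}|\big\|_{(r)}\le C\rho L$. Moreover, $\big\|\max_j|\sum_iZ_{ji}|\big\|_{(r)}\le C\rho^2$.

(b) For every deterministic matrix $B$,

$$\|BZ\|_{(r)}\le C(\rho\|B\|+\beta),\qquad\beta^2=\max_i\sum_{j>i}\|Be_j\|^2c_{ji}^2P_{ij}.$$

*Proof.* (a) Let $b_i=\sum_{j>i}c_{ji}^2P_{ij}$. The summands are bounded by one, so Prop. 2 gives

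$$\mathbb E\Big|\sum_jZ_{ji}\Big|^r\le C^r\big((rb_i)^{r/2}+r^rb_i\big)\le2b_i(C\rho L)^r.$$

Sum over $i$ and use $\sum_ib_i\le m\le e^r$. By (9), the same argument applies to rows with $L=\rho$.

(b) Assume $\|B\|=1$. Symmetrization, followed by comparison of random signs with Gaussians, gives $\|BZ\|_{(r)}\le C\|\Gamma\|_{(r)}$, where

$$\Gamma=\sum_{j>i}g_{ji}c_{ji}A_{ij}\,Be_je_i^\top.$$

Condition on $A$, and let $n$ be its number of edges. The matrix $\Gamma$ acts between two fixed subspaces of dimension at most $n$. It satisfies $v_\Gamma\le1$, because $\|B^\top U\|_F\le\|U\|_F$. Also,

$$\sigma_\Gamma^2\le\max_j\sum_{i<j}A_{ij}+\max_i\sum_{j>i}\|Be_j\|^2c_{ji}^2A_{ij}.$$

The norm $\|\Gamma\|$ is a 1-Lipschitz function of the $g_{ji}$. By Prop. 1 and Gaussian concentration, its conditional $L^r$ norm is at most

$$C\big(\sigma_\Gamma+\log^{3/2}(2+2n)+\sqrt r\big).$$

It remains to average over $A$. The sums in the bound on $\sigma_\Gamma^2$ have means at most $\kappa$ and $\beta^2$, respectively. Part (a) with $L=\rho+\beta$ then gives $\|\sigma_\Gamma^2\|_{(r)}\le C(\rho+\beta)^2$. Prop. 2 gives $\|n\|_{(r)}\le C(m+r)$. Since

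$$\log^{3/2}(2+2n)\le C\log^{3/2}(m+r)+\frac{Cn}{m+r},$$

the logarithmic term has $L^r$ norm at most $C\rho$. ∎

For a level $\lambda\ge\rho$, define

$$\Delta=(D+\rho^2I)^{1/2},\qquad G=(I+D/\lambda^2)^{1/2},$$

$$\tilde P=G^{-1}PG^{-1},\qquad\tilde X=\lambda^{-1}GXG^{-1}.$$

Write $\Delta_i$ and $G_i$ for the diagonal entries. Let $B_\lambda$ be the matrix obtained by applying the function $t\mapsto\min(|t|/\lambda,1)$ to the eigenvalues of $\tilde P$.

**Lemma 2.** For every $\lambda\ge\rho$, each of the random variables

$$\|\Delta X\Delta^{-1}\|,\qquad\lambda\|B_\lambda\tilde X\|,\qquad\lambda^{-1}\|G^{-1}(X^\top X-D)G^{-1}\|\tag{10}$$

has $L^r$ norm at most $C\rho$.

*Proof.* For the first, apply Lemma 1(b) with $B=I$ and $c_{ji}=\Delta_j/\Delta_i\le1$. Here

$$\beta^2\le\max_i\frac{\kappa d_i+\rho^2d_i}{d_i+\rho^2}\le2\rho^2.$$

For the second, take $B=B_\lambda$ and $c_{ji}=G_j/G_i\le1$. We have $\|B_\lambda\|\le1$ and $\|B_\lambda e_j\|\le\|\tilde Pe_j\|/\lambda\le\sqrt\kappa/(\lambda G_j)$. Hence $\beta^2\le\max_i\kappa d_i/(\lambda^2G_i^2)\le\kappa$.

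For the third, consider the diagonal first:

$$(X^\top X)_{ii}-d_i=\sum_{j>i}(1-2P_{ij})E_{ij}-\sum_{j<i}P_{ij}-\sum_{j>i}P_{ij}^2.$$

The last two sums are each at most $\kappa$. After division by $G_i^2$, Lemma 1(a) applies to the first sum with $L=\lambda$. The diagonal of $G^{-1}(X^\top X-D)G^{-1}$ therefore has $L^r$ norm at most $C\rho\lambda$.

For the off-diagonal part, let $Z=XG^{-1}$. Lemma 1(b) gives $\|Z\|_{(r)}\le C\lambda$. Let $R$ be the largest Euclidean norm of a row of $Z$. Then $R^2\le\max_j\sum_{i<j}E_{ij}^2$, so (9) and Lemma 1(a) give $\|R\|_{(r)}\le C\rho$.

For a set of nodes $J$, let $Z_J$ be $Z$ with the columns outside $J$ set to zero. The off-diagonal part of $Z^\top Z$ is the average of $4Z_J^\top Z_{J^c}$ over all $J$. For fixed $J$, the matrices $Z_J$ and $Z_{J^c}$ are independent. Condition on $Z_J$ and apply Lemma 1(b) with $B=Z_J^\top$, for which $\|B\|\le\|Z\|$ and $\beta\le\lambda R$. This yields

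$$\|Z_J^\top Z_{J^c}\|_{(r)}\le C\big(\rho\|Z\|_{(r)}+\lambda\|R\|_{(r)}\big)\le C\rho\lambda.$$

Averaging over $J$ completes the proof. ∎

Let $n_T(t)$ be the number of eigenvalues of $T$ greater than $t$. The next lemma is deterministic.

**Lemma 3 (Congruence).** For every $C_1$ there are constants $C_0>C_2>0$ with the following property. If $\lambda\ge C_0\rho$ and the three quantities in (10) are at most $C_1\rho$, then

$$n_H(\lambda+C_2\rho)\le n_A(\lambda)\le n_H(\lambda-C_2\rho).\tag{11}$$

*Proof.* Here $O(\cdot)$ refers to the operator norm, with constants depending only on $C_1$. For $t>0$, put

$$F(t)=P+D/t-tI.$$

This is the Schur complement of the negative definite block $-tI$ in $H-tI$. Hence $F(t)$ has exactly $n_H(t)$ positive eigenvalues. We will show that $A-\lambda I$ is congruent to a matrix close to $F(\lambda)$.

*Step 1: the noise.* Since $\rho G\preceq\Delta\preceq\lambda G$ and these matrices are diagonal, $\|GX^lG^{-1}\|\le(\lambda/\rho)(C_1\rho)^l$ for $l\ge1$. Consequently,

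$$\tilde X=O(1),\quad\tilde X^2=O(\rho/\lambda),\quad XG^{-1}=O(\lambda),\quad X^2G^{-1}=O(\rho\lambda).\tag{12}$$

In particular, $Y=G^{-1}(E-\lambda I)G^{-1}$ is $O(\lambda)$. Direct expansion gives

$$\Big(I+\frac X\lambda\Big)^{\!\top}(E-\lambda I)\Big(I+\frac X\lambda\Big)
=\frac{X^\top X}\lambda-\lambda I+\frac{X^2+(X^2)^\top}\lambda+\frac{X^\top X^2+(X^2)^\top X}{\lambda^2}.$$

Multiply by $G^{-1}$ on both sides. By (12), the last two terms become $O(\rho)$. Using the third bound in (10) and the identity $(I+X/\lambda)G^{-1}=G^{-1}(I+\tilde X)$, we obtain

$$(I+\tilde X)^\top Y(I+\tilde X)=G^{-1}(D/\lambda-\lambda I)G^{-1}+O(\rho).\tag{13}$$

*Step 2: the mean.* We modify $I+\tilde X$ so that it nearly preserves $\tilde P$. Let $Q$ be the spectral projection of $\tilde P$ for $[-\lambda,\lambda]$, and set $M=I+Q\tilde X$. We have $I-Q=(I-Q)B_\lambda$, and $\|\tilde PQf\|=\lambda\|QB_\lambda f\|$ for all $f$. The second bound in (10) therefore gives

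$$(I-Q)\tilde X=O(\rho/\lambda),\qquad\tilde PQ\tilde X=O(\rho).\tag{14}$$

By the first estimate and $Y=O(\lambda)$, (13) remains true with $M$ in place of $I+\tilde X$. By the second and $\tilde X=O(1)$, we have $M^\top\tilde PM=\tilde P+O(\rho)$. Adding these relations,

$$M^\top G^{-1}(A-\lambda I)G^{-1}M=G^{-1}F(\lambda)G^{-1}+O(\rho).\tag{15}$$

Moreover, (12) and (14) imply $(Q\tilde X)^2=O(\rho/\lambda)$. Thus $M$ is invertible if $C_0$ is large enough.

*Step 3: counting.* Choose $C_2$ so that the error in (15) has norm at most $h/2$, where $h=C_2\rho$. Enlarge $C_0$ so that $C_0>C_2$, and hence $h<\lambda$. The matrix $U=G^{-1}MG$ is invertible and satisfies

$$F(\lambda)-\tfrac h2G^2\preceq U^\top(A-\lambda I)U\preceq F(\lambda)+\tfrac h2G^2.$$

On the other hand,

$$F(\lambda)-F(\lambda+h)=h\Big(I+\frac D{\lambda(\lambda+h)}\Big)\succeq\tfrac h2G^2,$$

and likewise $F(\lambda-h)-F(\lambda)\succeq hG^2$. Hence

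$$F(\lambda+h)\preceq U^\top(A-\lambda I)U\preceq F(\lambda-h).$$

Sylvester's law of inertia gives (11). ∎

We can now prove (4). Let $C_1$ be $e^3$ times the constant in Lemma 2, and take $C_0,C_2$ from Lemma 3. Consider the levels $\lambda=(C_0+j)\rho$ for integers $0\le j\le\lceil2m+1\rceil$. By Markov's inequality, the hypothesis of Lemma 3 holds at all of them, except with probability at most

$$3(2m+3)e^{-3r}\le e^{-r}\le\chi.$$

Since $\|H\|\le d_{\max}+\sqrt{d_{\max}}\le2m+1$, (11) shows that $A$ has no eigenvalue above the last level. The levels are $\rho$ apart, so for every $t\ge C_0\rho$,

$$n_A(t+\rho)\le n_H(t-C_2\rho),\qquad n_H(t+\rho+C_2\rho)\le n_A(t).$$

This gives $|\lambda_k(A)-\lambda_k(H)|\le(C_0+C_2+1)\rho$ for all $k\ge1$.

For negative $k$, replace $(P,X)$ by $(-P,-X)$ in Lemma 3, keeping $D$. The quantities in (10) are unchanged, and the proof of the lemma does not use the signs of the entries of $P$. The resulting block matrix is conjugate to $-H$ by $I\oplus(-I)$. Thus (4) holds on the same event. ∎

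### 6.2. Proof of Theorem 1, Part 2

**Lemma 4.** Let $x,f$ be deterministic vectors with $\|x\|\le1$, and let $\omega=\|D^{1/2}x\|$. Then

$$\|f^\top Ex\|_{(2)}\le\|f\|,\qquad\|x^\top(E^2-S)x\|_{(2)}\le C\|S^{1/2}x\|,\tag{16}$$

$$\|PEx\|_{(2)}+\|(E^2-D)x\|_{(2)}\le C\sqrt\kappa\,\omega,\tag{17}$$

$$\|x^\top EAEx\|_{(2)}\le C\big(\omega^2+\|Dx\|+\kappa\big).\tag{18}$$

*Proof.* The products $\prod_{e\in\mathcal F}E_e$, indexed by sets of edges $\mathcal F$, are orthogonal and have second moments $\prod_{e\in\mathcal F}s_e$. In the sums below, each nonempty product occurs a bounded number of times. The second moment of each centered sum is therefore at most $C$ times the sum of the second moments of its terms.

First, $\mathbb E(f^\top Ex)^2=\sum_{i<j}s_{ij}(f_ix_j+f_jx_i)^2\le\|f\|^2$. Similarly,

$$\mathbb E\|PEx\|^2\le2\sum_{i,j}s_{ij}x_i^2\|Pe_j\|^2\le2\kappa\omega^2.$$

Next, we have

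$$[(E^2-S)x]_k=x_k\sum_j(1-2P_{kj})E_{kj}+\sum_j\sum_{i\ne k}E_{kj}E_{ji}x_i.$$

Multiplying by $x_k$ and summing gives

$$\mathbb E\big(x^\top(E^2-S)x\big)^2\le C\sum_kx_k^4s_k+C\sum_{i,j,k}x_k^2s_{kj}s_{ji}x_i^2\le Cx^\top Sx.$$

The same expansion gives

$$\mathbb E\|(E^2-S)x\|^2\le\omega^2+\sum_{i,j}x_i^2P_{ij}d_j\le2\kappa\omega^2.$$

Since $0\le d_i-s_i\le\min(\kappa,d_i)$, we also have $\|(D-S)x\|^2\le\kappa\omega^2$. This proves (16) and (17).

For (18), expand $x^\top EAEx=\sum x_iE_{ij}A_{jk}E_{kl}x_l$ over indices with $i\ne j$, $j\ne k$ and $k\ne l$. There are three cases.

- *$i\ne k$ and $j\ne l$.* The three edges are distinct. Write $A_{jk}=P_{jk}+E_{jk}$. Both resulting sums have second moment at most $C\sum x_i^2s_{ij}s_{kl}x_l^2\le C\omega^4$.

- *$i=k$ and $j\ne l$, or the symmetric case.* Use $E_{kj}A_{kj}=s_{kj}+(1-P_{kj})E_{kj}$. The first term contributes $\sum_{k,l}(s_k-s_{kl})x_kx_lE_{kl}$, whose second moment is at most $C\|Dx\|^2$. The contribution of the second term has second moment at most $C\sum x_k^2s_{kj}s_{kl}x_l^2\le C\omega^2$.

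- *$i=k$ and $j=l$.* The sum is $\sum_{i,j}x_ix_j(1-P_{ij})^2A_{ij}$. Its mean has modulus at most $\|P\|\le\kappa$, and its variance is at most $C$.

As $\kappa\ge1$ and $\omega\le\omega^2+1$, (18) follows. ∎

Now let $(x,w)$ be as in the theorem. The sequence $\lambda_l(H)$ contains zeros, so $|\mu|\ge\delta\ge1$. The eigenvector equations read

$$\mu w=D^{1/2}x,\qquad Px+Dx/\mu=\mu x.$$

They imply $\omega=|\mu|\|w\|\le|\mu|$ and $\|Dx\|\le\mu^2+|\mu|\kappa$. Define the trial vector $\psi=x+Ex/\mu$ and its residual $\zeta=(A-\mu I)\psi$. Expanding,

$$\zeta=\frac{(PE+E^2-D)x}\mu,\qquad\|\psi\|^2-1=\frac{2x^\top Ex}\mu+\frac{x^\top(E^2-D)x}{\mu^2},$$

$$\psi^\top\zeta=\frac{x^\top(E^2-D)x}\mu-x^\top Ex+\frac{2(Px)^\top Ex}\mu+\frac{x^\top EAEx}{\mu^2}.$$

Lemma 4 and the bound $0\le x^\top(D-S)x\le\min(\kappa,\sqrt\kappa\,\omega)$ yield

$$\begin{gathered}
\mathbb E\|\zeta\|^2\le C\kappa\|w\|^2,\qquad\mathbb E|\psi^\top\zeta|\le C(1+\kappa/|\mu|),\\
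|\mu|\,\mathbb E\big|\|\psi\|^2-1\big|\le C+\min\big(\kappa/|\mu|,\sqrt\kappa\|w\|\big).
\end{gathered}\tag{19}$$

On the event (4), $|\lambda_k(A)-\mu|\le\delta/3$, and every other eigenvalue of $A$ is at distance at least $\delta/2$ from $\mu$. Write $\psi=av_k+\psi_\perp$ with $\psi_\perp\perp v_k$, choosing the sign of $v_k$ so that $a\ge0$. Then $\|\psi_\perp\|\le2\|\zeta\|/\delta$, and hence

$$\|\psi-v_k\|\le\big|\|\psi\|-1\big|+2\|\psi_\perp\|\le\big|\|\psi\|^2-1\big|+4\|\zeta\|/\delta.\tag{20}$$

Furthermore, $a^2(\lambda_k(A)-\mu)=\psi^\top\zeta-\psi_\perp^\top\zeta$ and $|1-a^2|\le\big|\|\psi\|^2-1\big|+\|\psi_\perp\|^2$. Therefore

$$\begin{aligned}
|\lambda_k(A)-\mu|&\le a^2|\lambda_k(A)-\mu|+\tfrac\delta3|1-a^2|\\
&\le|\psi^\top\zeta|+4\|\zeta\|^2/\delta+|\mu|\,\big|\|\psi\|^2-1\big|.
\end{aligned}\tag{21}$$

By (19), the right-hand sides of (20) and (21) have expectations at most $C(1+\sqrt\kappa\|w\|)/\delta$ and $C(1+\kappa/\delta)$, respectively.

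Finally, if $S^{1/2}x\ne0$, then

$$\big|\|Ex\|-\|S^{1/2}x\|\big|\le\frac{|x^\top(E^2-S)x|}{\|S^{1/2}x\|},$$

which has expectation at most $C$ by (16). If $S^{1/2}x=0$, then $Ex=0$ almost surely. Three applications of Markov's inequality, each at level $\chi/3$, complete the proof. ∎

### 6.3. Proof of Corollary 1

Fix $\chi$. By (2), $\gamma^2\kappa\le\nu$, so $\gamma\rho\to0$. Weyl's inequality gives

$$\sup_l|\gamma\lambda_l(H)-\lambda_l(W)|\le\varepsilon+\sqrt\nu.$$

Hence $\gamma\mu\to\lambda_k(W)$, the product $\gamma\delta$ is bounded away from zero, and part 2 of Thm. 1 eventually applies.

The eigenvector equations give $\|w\|=O(\sqrt\nu)$, $\|x\|=1-O(\nu)$ and $\|(W-\gamma\mu)x\|=O(\varepsilon+\nu)$. Since $\lambda_k(W)$ is simple and isolated, the spectral theorem implies, up to the sign of $x$,

$$|\gamma\mu-\lambda_k(W)|+\|x-\varphi_k(W)\|=O(\varepsilon+\nu).$$

By Thm. 1, both $|\lambda_k(W_N)-\gamma\mu|$ and $\|v_k-x-Ex/\mu\|$ are $O_{\mathbb P}(\gamma+\nu)$. Moreover,

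$$\frac{\|Ex\|}{|\mu|}=\frac{\|V^{1/2}x\|}{|\gamma\mu|}+O_{\mathbb P}(\gamma).$$

Since $0\le V\le\nu$, replacing $x$ and $\gamma\mu$ by $\varphi_k(W)$ and $\lambda_k(W)$ on the right costs $O(\varepsilon+\nu)$. Both claims follow from the triangle inequality. ∎

### 6.4. Proof of Theorem 2

Constants in $O(\cdot)$ may now depend on $W$. Write $\theta_i=\theta(u_i)$, $\Theta=\mathrm{diag}(\theta_i)$ and $\Sigma=\sum_i\theta_i$. Define the vectors $t_1=\sqrt\gamma(\theta_i)_i$ and $t_2=\sqrt\gamma(y_i\theta_i)_i$.

Monotonicity of $\theta$ controls the tails of the sums $\gamma\sum_i\theta_i^2$ uniformly. Hence the Riemann sums of any continuous function bounded in modulus by a multiple of $\theta^2$ converge to its integral. For the same reason, $t_k\to\|\theta\|\varphi_k$ in $L^2$.

We have $P_{ij}\le\theta_i\theta_j$ and $q\theta_i\Sigma/2\le d_i\le\theta_i\Sigma$. It follows that

$$\kappa\le\max\Big(1,\frac2q\sum_j\theta_j^2\Big)=O(1/\gamma),\qquad m\le\Sigma^2=O(\tau_N^2\gamma^{-4}).$$

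For fixed $\chi$, this gives

$$\gamma\rho=O\big(\sqrt\gamma+\gamma\log^{3/2}(e+\tau_N)\big)=o(1+\sqrt{\tau_N}).\tag{22}$$

By symmetry of the grid, $d_i=a_1\theta_i\Sigma-p\theta_i^2$. Thus $\|\gamma H-H'\|\le2\gamma$, where

$$H'=H_0+\big(a_1t_1t_1^\top+a_2t_2t_2^\top\big)\oplus0,\qquad
H_0=\sqrt{\tau_N}\begin{pmatrix}0&\Theta^{1/2}\\ \Theta^{1/2}&0\end{pmatrix}.$$

The eigenvalues of $H_0$ are $\pm\sqrt{\tau_N\theta_i}$.

*Part 1.* The left side of (6) is continuous and strictly decreasing for $z>\sqrt\tau$, and vanishes at infinity. It diverges as $z\downarrow\sqrt\tau$. This is clear for $\tau=0$, and for $\tau>0$ it follows from $1-\theta(u)=O(|u|)$. Hence the roots exist and are unique, and $z_1>z_2>\sqrt\tau$.

For $z>\sqrt{\tau_N}$, set

$$x=(z^2I-\tau_N\Theta)^{-1}t_k,\qquad w=\sqrt{\tau_N}\,\Theta^{1/2}x/z.\tag{23}$$

By parity, $x\perp t_{3-k}$. Substitution shows that $(x,w)$ is an eigenvector of $H'$ with eigenvalue $z$ exactly when

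$$a_k\gamma\sum_i\frac{z\,\theta_i^2}{z^2-\tau_N\theta_i}=1.$$

The left side decreases in $z$ and converges to that of (6) for each $z>\sqrt\tau$. So this equation eventually has a root, which converges to $z_k$.

Since $H'-H_0$ is positive semidefinite of rank two, these are the only eigenvalues of $H'$ above $\sqrt{\tau_N}$. Interlacing also gives $\lambda_k(H')\to\operatorname{sign}(k)\sqrt\tau$ for every other fixed $k$. Together with (4) and (22), this proves the eigenvalue limits.

The two leading eigenvalues of $H'$ have gaps bounded away from zero. The corresponding unit eigenvectors $(x,w)$ of $H$ are therefore within $o(1)$ of the normalized vectors (23). By (5), $v_k=x+Ex/\mu+o_{\mathbb P}(1)$. By (16), $t_k^\top Ex/\mu=O_{\mathbb P}(\gamma)$. Hence

$$\langle v_k,\varphi_k\rangle=t_k^\top x/\|\theta\|+o_{\mathbb P}(1).$$

For the unnormalized vectors (23) at the root, Riemann sums give

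$$t_k^\top x\to\langle\theta,f_k\rangle,\qquad\|x\|^2+\|w\|^2\to\int(1+\tau\theta/z_k^2)f_k^2.$$

This proves (7).

If $\tau=0$, then $z_k=a_k\|\theta\|^2$ and the limiting overlap is one. If $\tau>0$, the integrand in (6) exceeds $\theta^2/z$, so $z_k>a_k\|\theta\|^2$. The overlap is then less than one by the Cauchy–Schwarz inequality.

*Part 2.* Let $\hat A=\gamma A/\sqrt{\tau_N}$. By (4), (22) and $\|H'-H_0\|=O(1)$,

$$\sup_k\big|\lambda_k(\hat A)-\lambda_k(H_0)/\sqrt{\tau_N}\big|\to0$$

in probability. This gives the eigenvalue limits and $\|\hat A\|\to1$. There are $2b/\gamma+O(1)$ nodes in $[-b,b]$, and each contributes two eigenvalues to $H_0$. So the $K$th largest eigenvalue of $\hat A^2$ converges in probability to $\theta(b)$.

We next find the spectral measure of $\hat A^2$ at $t_k$, for $k=1,2$. Write

$$A^2-D=(E^2-D)+AP+PA-P^2.$$

After multiplication by $\gamma^2/\tau_N$, the last three terms have norm $o_{\mathbb P}(1)$, because $\|\gamma P\|=O(1)$. For deterministic $f$ of bounded norm, (17) gives

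$$\frac{\gamma^2}{\tau_N}\|(E^2-D)f\|=O_{\mathbb P}\big(\sqrt{\gamma/\tau_N}\big).$$

Also $\|\gamma^2D/\tau_N-\Theta\|\to0$. Hence $\|(\hat A^2-\Theta)f\|\to0$ in probability. Apply this to $f=\Theta^jt_k$ and telescope. For every integer $l\ge0$,

$$t_k^\top\hat A^{2l}t_k=t_k^\top\Theta^lt_k+o_{\mathbb P}(1)\to\int\theta^{l+2}.$$

The spectral measures are supported in $[0,2]$ with probability tending to one. They therefore converge weakly, in probability, to the image of $\theta(u)^2du$ under $\theta$. This measure has no atoms, since $\theta$ is strictly decreasing in $|u|$. Consequently,

$$\|\Pi_Kt_k\|^2\to\int\theta^2\,\mathbf 1\big(\theta>\theta(b)\big)=\int_{-b}^b\theta^2,$$

which proves (8). The absence of atoms also shows that the overlap of $t_k$ with any single eigenvector of $A$ tends to zero. Together with part 1, this proves the last assertion of the theorem. ∎

### 6.5. Proof of Theorem 3

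Let $n_i$ be the number of labeled neighbors of node $i$. Its mean satisfies $b_i:=\mathbb En_i=O(\theta_i/\gamma)$, and $|(Px)_i|\le b_i$.

We bound the error at node $i$ in two ways. First, $|(Ax)_i|\le n_i$, so $\hat y_i^2\le n_i(n_i-1)$ and $\mathbb E\hat y_i^2\le b_i^2$. Second, $|\sigma(z)-z|\le1$ and $\operatorname{Var}(Ax)_i\le b_i$. Together, these give

$$\mathbb E\big(\hat y_i-(Px)_i\big)^2\le\min(4b_i^2,\,2b_i+2)\le4\min(b_i^2,b_i).$$

By monotonicity of $\theta$,

$$\gamma^3\,\mathbb E\|\hat y-Px\|^2=O\Big(\gamma\sum_i\min(\theta_i^2,\gamma\theta_i)\Big)=O\Big(\gamma^2+\int\min(\theta^2,\gamma\theta)\Big).$$

The right side does not depend on $N$, and tends to zero by dominated convergence. Finally, $t_1^\top x=0$ by parity, so

$$\gamma^{3/2}Px=a_2\Big(\gamma\sum_{|u_j|\le c}\theta_j\Big)t_2+O(\gamma)\to a_2\|\theta\|\Big(\int_{-c}^c\theta\Big)\varphi_2.$$

Thus $\gamma^{3/2}\hat y$ converges in $L^2$, in probability, to a positive multiple of $\varphi_2$. Normalizing completes the proof. ∎
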